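# SIZE AND INTERSECTIONS OF WEAK STRICTLY POSITIVE REAL REGIONS AND THEIR APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Yu showed that the monic weak strictly positive real (WSPR) region of a Hurwitz polynomial is bounded, and that a common point of several such regions yields a common strictly positive real (SPR) numerator. This paper sharpens both results. We first bound the volume of the region from both sides, with an optimal constant in the lower bound. We then prove a partial converse to the passage from WSPR to SPR, by splicing two interval families whose top intervals match. Furthermore, we show that every stable interval family of order $n$ has a common WSPR numerator if and only if $n\le4$. For each $n\ge6$, two uncertain coefficients can destroy all WSPR numerators while an SPR numerator survives, and one uncertain coefficient never can. Splicing then gives, for each $n\ge11$, a monic stable interval family with only four uncertain coefficients and no common SPR numerator. The obstructions can be checked by hand.

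## 1 Introduction

Adaptive control and identification often require one numerator that makes a whole family of transfer functions strictly positive real. This design problem was studied by Dasgupta and Bhagwat [2] and by Anderson et al. [3]. Wang and Yu [1] approached it through numerators of one degree less. They proved that the resulting monic WSPR region is bounded and that its points can be perturbed into SPR numerators. They based a search procedure on these facts, and conjectured that every stable segment and every stable interval family has a common SPR numerator. In [4] they proved that the WSPR regions of a monic stable fourth-order interval family always meet. They also observed there that a triangle of cubics can have a common SPR numerator and no common WSPR numerator.

The conjecture holds for segments [5]. For interval families it was extended to further low orders, including order six [6], and then disproved for $n\ge10$ [7]. Xu et al. [8] found its exact range: $n\le9$ for monic families, and $n\le8$ when the leading coefficient is uncertain. Xin and Pan [9] independently gave a ninth-order counterexample. These counterexamples are verified by computer. The sparsest one known to us has six uncertain coefficients [8, Theorem 2.4].

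This paper returns to the WSPR regions themselves. We first replace boundedness by two-sided volume bounds (Theorem 1). We then show that two WSPR obstructions with matching top intervals combine into an SPR obstruction (Theorem 2). Next we show that the method of [1] is guaranteed for interval families exactly up to order four, and that two uncertain coefficients suffice to defeat it from order six on (Theorems 3 and 4). Finally, we lower the number of uncertain coefficients in a counterexample to the interval conjecture from six to four, in every order $n\ge11$ (Theorem 5).

## 2 Preliminaries

Coefficients are real and indexed in ascending order, $a(s)=\sum a_ks^k$. Let $H^n$ be the set of Hurwitz polynomials of degree $n$ with positive leading coefficient. For Laurent polynomials $a,b$ and $t=\omega^2$, write

$$a(j\omega)=E_a(t)+j\omega O_a(t),\qquad \langle b,a\rangle=E_bE_a+tO_bO_a=\operatorname{Re}[b(j\omega)a(-j\omega)].$$

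Thus

$$\langle b,a\rangle(t)=\sum_{p\equiv q\ (2)}(-1)^{(p-q)/2}b_pa_q\,t^{(p+q)/2}.\tag{1}$$

**Definition 1** [1] For $a\in H^n$, the SPR region $\Omega_a$ consists of the polynomials $b$ of degree $n$ with $\langle b,a\rangle>0$ on $[0,\infty)$. The WSPR region $\Omega_a^W$ is defined in the same way with degree $n-1$. Its monic members form the set $\Omega^W_{1a}\subset\mathbb R^{n-1}$.

**Definition 2** An interval family of order $n$ is a set $K=\{a:\ell_k\le a_k\le u_k,\ 0\le k\le n\}$, where $\ell_k\ge0$ and $\ell_n>0$. It is *stable* if $K\subset H^n$ and *monic* if $\ell_n=u_n=1$. The coefficient $a_k$ is *uncertain* if $\ell_k<u_k$.

For stable $K$, put $\Omega_K=\bigcap_{a\in K}\Omega_a$ and $\Omega_K^W=\bigcap_{a\in K}\Omega_a^W$. Let $\Gamma_K$ (respectively $\Gamma_K^W$) be the closed cone of polynomials $b$ of degree at most $n$ (respectively $n-1$) such that $\langle b,a\rangle\ge0$ for all $a\in K$, $t\ge0$.

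On $t\ge0$ we have $E_-\le E_a\le E_+$ and $O_-\le O_a\le O_+$. Here the four pairs $(E_\pm,O_\pm)$ belong to the Kharitonov vertices of $K$.

**Property 1** (Hermite–Biehler [10]) A polynomial with positive coefficients is Hurwitz if and only if the zeros of $E_a$ and $O_a$ are positive, simple and strictly interlacing, the smallest being a zero of $E_a$. There are $n-1$ zeros in all, and the largest belongs to the part containing $s^n$.

**Property 2** Let $a\in H^n$, $b\ne0$, $\deg b\le n$ and $\langle b,a\rangle\ge0$ on $[0,\infty)$. By the minimum principle, $\operatorname{Re}(b/a)>0$ for $\operatorname{Re}s>0$. Hence $b$ has no zeros there, and its coefficients are nonnegative. Also, a nonzero rational function with nonnegative real part in this half-plane has relative degree $-1$, $0$ or $1$.

**Property 3** [1, Theorem 2 and its proof] If $a\in H^n$ is monic and $b\in\Omega^W_{1a}$, then $0<b_k\le a_{k+1}$ for $0\le k\le n-2$.

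**Property 4** [8, Theorem 2.2] Every monic stable interval family of order at most nine has $\Omega_K\ne\emptyset$.

We use Property 4 only for orders five and six, and only for the assertion $\Omega_K\neq\emptyset$ in Theorem 4.

By [1, Theorem 4], $\Omega_K^W\ne\emptyset$ implies $\Omega_K\ne\emptyset$. We ask how large the WSPR regions are, and how much this implication loses.

## 3 Geometric Characterization of WSPR Regions

Property 3 places $\Omega^W_{1a}$ in a box of volume $a_1\cdots a_{n-1}$. The region fills only a factorially small part of that box.

**Theorem 1** Let $a\in H^n$ be monic, $n\ge2$, and let $\Delta=\det(a_{2i-k})_{i,k=1}^{n-1}$ be its Hurwitz determinant of order $n-1$. Then

$$\frac{\Delta}{(n-1)!}\ \le\ \operatorname{vol}\Omega^W_{1a}\ \le\ \frac{a_1a_2\cdots a_{n-1}}{\lfloor (n-1)/2\rfloor!\,\lfloor n/2\rfloor!}.$$

For every $n$, the constant on the left is optimal, and the constant on the right is optimal within a factor $2^{n-1}$.

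**Proof** For the lower bound we use the Routh algorithm [10]. Let $r_n$ be the part of $a$ with the parity of $n$, and let $r_{n-1}=a-r_n$. The algorithm gives

$$r_{k+1}=\frac{\rho_{k+1}}{\rho_k}\,s\,r_k+r_{k-1}\qquad(1\le k\le n-1).$$

Here $r_k$ has degree $k$, the parity of $k$, and leading coefficient $\rho_k>0$. Moreover $\rho_0=a_0$, $\rho_n=1$ and $\rho_1\cdots\rho_{n-1}=\Delta$.

Put $q_n=q_{n-1}=1$ and $q_{k-1}=(\rho_{k+1}/\rho_k)sq_k+q_{k+1}$. Downward induction shows, for $0\le k\le n-1$, that $q_k$ has degree $n-1-k$ and leading coefficient $1/\rho_{k+1}$, and that

$$a=q_kr_{k+1}+q_{k+1}r_k,\qquad \langle q_k,q_{k+1}\rangle=1.$$

Thus $b^{(k)}=(\rho_{k+1}/\rho_k)q_kr_k$ is monic of degree $n-1$. Since $\langle r_k,r_{k+1}\rangle=0$,

$$\langle b^{(k)},a\rangle=\frac{\rho_{k+1}}{\rho_k}|r_k(j\omega)|^2 .$$

These pairings are nonnegative, and the one with $k=0$ is positive. So every convex combination of the $b^{(k)}$ with positive weights lies in $\Omega^W_{1a}$.

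The $k$-th pairing has degree $k$ in $t$ and leading coefficient $\rho_k\rho_{k+1}$. The coefficient matrix of the $n$ pairings therefore has determinant $a_0\Delta^2$. By (1), the map $b\mapsto\langle b,a\rangle$ on polynomials of degree below $n$ has determinant $a_0\Delta$. Hence the $b^{(k)}$ span a simplex of volume $\Delta/(n-1)!$.

For the upper bound, take nodes $z_1>\dots>z_r\ge0$ with elementary symmetric functions $e_k$. Then

$$V:=\prod_{i<k}(z_i-z_k)\le\prod_{k=1}^{r-1}(z_1\cdots z_k)\le e_1\cdots e_{r-1}.$$

Consider the polynomials $\sum_ic_i\prod_{k\ne i}(z_k-t)$ with $c_i\ge0$. Those with $\sum c_i=1$ form an $(r-1)$-simplex of volume $V/(r-1)!$. Those with $\sum c_i\le\kappa$ form an $r$-simplex of volume $\kappa^rV/r!$.

Let $b\in\Omega^W_{1a}$. We have $O_bO_a>0$ at the zeros of $E_a$, and $E_bE_a>0$ at the zeros of $tO_a$. By interlacing, $O_b$ and $E_b$ have the above form on these respective sets of nodes. The two sums $\sum c_i$ are $b_{n-1}=1$ and $b_{n-2}\le a_{n-1}$.

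For the first sum, $r-1=\lfloor(n-1)/2\rfloor$ and $e_k=a_{n-2k}$. For the second, $r=\lfloor n/2\rfloor$ and $e_k=a_{n-1-2k}/a_{n-1}$. Multiplying the two volume estimates gives the upper bound.

For optimality, take $a_k=R^{n^2-k^2}$ and let $R\to\infty$. Each Hurwitz determinant is asymptotic to its diagonal term, so $a\in H^n$ and $\Delta\sim a_1\cdots a_{n-1}$. Write $b_k=\eta_ka_{k+1}$, so that $0<\eta_k\le1$ by Property 3. At $t=R^{4k+2}$, formula (1) gives

$$\frac{\langle b,a\rangle(t)}{a_ka_{k+1}t^k}=\eta_k-\eta_{k-1}+O(R^{-2})\qquad(1\le k\le n-1),$$

uniformly in $b$. Hence $(\eta_0,\dots,\eta_{n-2})$ lies within $O(R^{-2})$ of the simplex $0\le\eta_0\le\dots\le\eta_{n-2}\le1$. Together with the lower bound, this gives

$$\operatorname{vol}\Omega^W_{1a}\sim\frac{\Delta}{(n-1)!}\sim\frac{a_1\cdots a_{n-1}}{(n-1)!}.$$

Both optimality claims follow, since $\binom{n-1}{\lfloor n/2\rfloor}\le2^{n-1}$. ∎

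We now turn to intersections. The following construction makes WSPR regions necessary for an SPR problem of higher order.

**Definition 3** Let $K$ and $L$ be interval families of orders $n,m\ge2$, with intervals $I_0,\dots,I_n$ and $J_0,\dots,J_m$. They *match* if $I_{n-1}=J_m$ and $I_n=J_{m-1}$. For $\varepsilon>0$, their *splice* $K*_\varepsilon L$ is then the interval family of order $n+m-1$ given by

$$p_k\in I_k\quad(0\le k\le n),\qquad p_{n-1+k}\in\varepsilon^{\lfloor k/2\rfloor}J_{m-k}\quad(0\le k\le m).$$

**Theorem 2** Let $K$ and $L$ be stable and matching. Then $K*_\varepsilon L$ is stable for all small $\varepsilon>0$. If $\Gamma_{K*_\varepsilon L}\ne\{0\}$ for arbitrarily small $\varepsilon$, then $\Gamma^W_K\ne\{0\}$ or $\Gamma^W_L\ne\{0\}$.

**Proof** For a denominator $p$ and a numerator $b$ of degree at most $n+m-1$, define

$$\hat p_{m-k}=\varepsilon^{-\lfloor k/2\rfloor}p_{n-1+k},\qquad \tilde b_{m-k}=\varepsilon^{-\lceil k/2\rceil}b_{n-1+k}\qquad(1-n\le k\le m).$$

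The map $p\mapsto\hat p$ sends $K*_\varepsilon L$ onto $L*_\varepsilon K$. If $k\equiv l\pmod 2$, then $\lceil k/2\rceil+\lfloor l/2\rfloor=(k+l)/2$. So (1) gives

$$\langle\tilde b,\hat p\rangle(t)=t^m(\varepsilon t)^{n-1}\langle b,p\rangle\!\left(\frac1{\varepsilon t}\right).\tag{2}$$

We first prove stability. Each $p\in K*_\varepsilon L$ is within $O(\varepsilon)$ of some $a\in K$, and $\hat p$ is within $O(\varepsilon)$ of some $c\in L$. The $n-1$ simple zeros of $E_a,O_a$ persist as real zeros of $E_p,O_p$. Likewise, the $m-1$ zeros of $E_c,O_c$ persist as zeros $\tau$ of the parts of $\hat p$, and give zeros $1/(\varepsilon\tau)$ of the corresponding parts of $p$. By compactness, this holds for all $p$ once $\varepsilon$ is small.

We have found all $n+m-2$ zeros. They form two separated groups, each of which interlaces. The last zero of the first group belongs to the part of $p$ containing $s^n$. The first zero of the second group comes from the part of $\hat p$ containing $s^m$, so it belongs to the part of $p$ containing $s^{n-1}$. Hence all the zeros interlace, and $p$ is Hurwitz.

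Now suppose that $\Gamma_K^W=\{0\}$ and $\Gamma_L^W=\{0\}$, but that there are nonzero $b\in\Gamma_{K*_\varepsilon L}$ along a sequence $\varepsilon\to0$. Pass to a subsequence on which $b/\|b\|\to g$. Every $a\in K$ is a limit of members of the splices. So $\langle g,a\rangle\ge0$, and by Property 2 the coefficients of $g$ are nonnegative and $\operatorname{Re}(g/a)\ge0$ in the right half-plane. Thus $\deg g\le n+1$. Since $\Gamma_K^W=\{0\}$, also $\deg g\ge n$.

The pairing $\langle g,a\rangle$ has degree at most $n$, and its coefficient of $t^n$ gives

$$g_na_n-g_{n+1}a_{n-1}\ge0.$$

Hence $g_n>0$, whichever degree $g$ has. So there is a constant $C$ such that eventually

$$b_n>0,\qquad b_{n-1}\le Cb_n.$$

By (2), the same argument applies to $\tilde b$ and $L$. Along a further subsequence, $\tilde b_{m-1}\le C'\tilde b_m$, that is, $b_n/\varepsilon\le C'b_{n-1}$. Therefore $1\le CC'\varepsilon$, which fails for small $\varepsilon$. ∎

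**Remark 1** Theorem 2 is a partial converse of [1, Theorem 4]. If the splices have common SPR numerators for arbitrarily small $\varepsilon$, then the closures of the WSPR regions of one of the two factors have a common nonzero point.

To carry an obstruction to higher orders, we allow one negative power in the numerator.

**Definition 4** An interval family $K$ of order $n$, stable or not, is *obstructed* if there is no nonzero $g=\sum_{k=-1}^{n-1}g_ks^k$ with all $g_k\ge0$ such that $\langle g,a\rangle(t)\ge0$ for all $a\in K$, $t>0$.

By Property 2, a stable obstructed family has $\Gamma^W_K=\{0\}$. Multiplying the even or odd part of every member by one positive constant preserves stability. It also preserves obstruction, as one sees by dividing the same part of $g$ by that constant.

The next lemma adapts the device of adjoining a small coefficient from [8, Section 4].

**Lemma 1**

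(i) An obstructed family remains obstructed under small changes of its endpoints.

(ii) If $K$ is stable and obstructed, then so is $K'=\{sa+\varepsilon:a\in K\}$ for small $\varepsilon>0$. If in addition $\Omega_K\ne\emptyset$, then $\Omega_{K'}\ne\emptyset$ for small $\varepsilon>0$.

**Proof** (i) Otherwise, a limit of normalized numerators for nearby families would contradict Definition 4.

(ii) The new zero is $-\varepsilon/a_0+O(\varepsilon^2)$ and the other zeros tend to those of $a$, uniformly on $K$. So $K'$ is stable.

Suppose $K'$ is not obstructed along a sequence $\varepsilon\to0$. A normalized limit gives $g=\sum_{k=-1}^ng_ks^k\ne0$ with $g_k\ge0$ and

$$\langle g,sa\rangle=t\langle g/s,a\rangle\ge0\qquad(a\in K).$$

The left side equals $-g_{-1}a_0$ at $t=0$, so $g_{-1}=0$. Then $g/s$ contradicts the obstruction of $K$.

Finally, if $b\in\Omega_K$, compactness gives $\langle b,a\rangle\ge c(1+t)^n$ with $c>0$. For small $\varepsilon$ it follows that

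$$\langle sb+\varepsilon,sa+\varepsilon\rangle=\varepsilon^2+t\big(\langle b,a\rangle-\varepsilon O_a-\varepsilon O_b\big)>0.\qquad∎$$

## 4 Applications in Robust Design of SPR Transfer Functions

The procedure of [1] searches for a point of $\Omega_K^W$. We begin with two cases in which such a point exists. The low-order case is known for monic families [4], and we give a short proof that also allows an uncertain leading coefficient. The other case is an explicit WSPR version of a special case of the segment theorem [5].

**Theorem 3** Let $K$ be a stable interval family of order $n\ge1$. If $n\le4$, or if $K$ has at most one uncertain coefficient, then $\Omega_K^W\ne\emptyset$.

**Proof** For $n=1$, take $b=1$. Let $n\ge2$, and write $E=E_a$, $O=O_a$ and $d=\deg E=\lfloor n/2\rfloor$.

It suffices to find $b$ of degree at most $n-1$ whose pairing is positive for $t>0$ and at least $ct^d$ for large $t$, uniformly on $K$, with $c>0$. Indeed, since $E(0)>0$, the pairing $\langle b+\varepsilon,a\rangle=\langle b,a\rangle+\varepsilon E$ is then positive on $[0,\infty)$ for small $\varepsilon>0$. Property 2 gives $\deg(b+\varepsilon)=n-1$.

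*Low orders.* For $n=2$, take $b=s$. For $n=3,4$, take $E_b=-t$ and $O_b=G$, so that the pairing is $t(GO-E)$.

If $n=3$, stability gives $u_0u_3<\ell_1\ell_2$. Any constant $G\in(u_0/\ell_1,\ \ell_2/u_3)$ makes both coefficients of $GO-E$ positive.

If $n=4$, widen the family slightly so that $\ell_1<u_1$. Then $O_+$ and $O_-$ are linearly independent, and we can write

$$E_+=\alpha O_+^2+2\gamma O_+O_-+\beta O_-^2.$$

By interlacing, $E_+<0$ at the zeros of $O_\pm$, so $\alpha,\beta<0$. Since $E_+(0)>0$, we have $\gamma>0$. With $G=2\gamma(O_++O_-)$,

$$GO_+-E_+=(2\gamma-\alpha)O_+^2-\beta O_-^2,\qquad GO_--E_+=(2\gamma-\beta)O_-^2-\alpha O_+^2.$$

Both are positive quadratics, and $GO-E$ is at least the smaller of them.

*One uncertain coefficient $a_k$.* Let $x_i$ and $y_i$ be the zeros of $E$ and $O$. Interlacing gives $O/E=c_0+\sum c_i/(x_i-t)$ with $c_0\ge0$ and $c_i>0$. Hence the polynomials

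$$W_0=E^2(O/E)',\qquad W_1=E^2(tO/E)'=tW_0+EO$$

are both at least $c(1+t)^{2d-2}$ on $[0,\infty)$, uniformly on $K$. For real $p,q$, put $P=pE-tE'$, $Q=tO'-qO$ and $\vartheta=p-q$. Then

$$QE+PO=(1-\vartheta)tW_0+\vartheta W_1.\tag{3}$$

There are three cases.

1. If $k\le1$, take $(E_b,O_b)=(tO',-E')$. The pairing is $tW_0$.
2. If $k\ge n-1$, take $p=\deg E$, $q=\deg O$ and $(E_b,O_b)=(tQ,P)$. The pairing is $t^2W_0$ or $tW_1$.
3. Otherwise, fix one member of $K$ and put $p=\sum\nu/(\nu+x_i)$ and $q=\sum\nu/(\nu+y_i)$. Choose $\nu>0$ so that the sum belonging to the uncertain part equals $\lfloor k/2\rfloor$. Then $P(-\nu)=Q(-\nu)=0$, and $0<\vartheta<1$ by interlacing. Take $(E_b,O_b)=(tQ,P)/(t+\nu)$. The pairing is $t/(t+\nu)$ times (3).

In each case $b$ does not depend on $a_k$ and has degree at most $n-1$. Its pairing is positive for $t>0$ and grows at least like $t^{2d-1}$, where $2d-1\ge d$. ∎

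The next two examples show where Theorem 3 stops. Both use the following observation. Suppose that $E_a(z)=O_a(z)=0$ for some $z>0$, and that $\langle g,a\rangle\ge0$ near $z$. Then the pairing has a minimum at $z$, so

$$E_g(z)E_a'(z)+zO_g(z)O_a'(z)=0.\tag{4}$$

Call a member of a family *inner* if all its uncertain coefficients lie strictly inside their intervals.

**Example 1** For $0<\theta\le1$, let

$$A_\theta=[\theta,1]s^5+[1,20]s^4+167s^3+160s^2+[167-\theta,\ 1120]s+[0,140].$$

We claim that every inner member of $A_\theta$ is Hurwitz and that $A_\theta$ is obstructed. Here

$$E_+=20(t-1)(t-7),\qquad E_-=t(t-160),$$
$$O_+=(t-7)(t-160),\qquad O_-=(t-1)(\theta t+\theta-167).$$

An inner member has $E_-<E_a<E_+$ and $O_-<O_a<O_+$. So $E_a$ has zeros in $(0,1)$ and $(7,160)$, and $O_a$ has zeros in $(1,7)$ and $(160,\infty)$. By Property 1, the member is Hurwitz.

Let $g$ satisfy the inequalities of Definition 4. Its pairing with $(E_-,O_-)$ equals $-(167-\theta)g_{-1}$ at $t=0$, so $g_{-1}=0$. Put $F=E_g$ and $G=O_g$, which have degrees at most two and one.

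The pairing with $(E_-,O_+)$ is $t(t-160)[F+(t-7)G]$. Its nonnegativity forces

$$F=(t-160)\lambda-(t-7)G,$$

where $\lambda$ has degree at most one and is nonnegative on $[0,\infty)$. In particular, $\lambda$ is nondecreasing.

Apply (4) to $(E_+,O_+)$ at $7$ and to $(E_+,O_-)$ at $1$:

$$120F(7)=7\cdot153\,G(7),\qquad 120F(1)+(167-2\theta)G(1)=0.$$

Substituting for $F$ gives

$$G(7)=-\frac{120}{7}\lambda(7),\qquad G(1)=\frac{19080}{887-2\theta}\lambda(1).$$

Hence

$$G(0)=\frac{7G(1)-G(7)}6\ge\frac{147+17}{6}\lambda(1)\ge27\lambda(1).$$

The pairing with $(E_-,O_-)$ vanishes at $0$, so its derivative there is nonnegative:

$$0\le25600\lambda(0)-(953+\theta)G(0)\le(25600-25731)\lambda(1).$$

Thus $\lambda(1)=0$. This gives $\lambda=0$, then $G=0$ and $F=0$, as claimed.

**Example 2** For $0<\theta\le1$, put $\xi=(8800-41\theta)/7999$ and $\zeta=8000\xi$. Then $1.09<\xi<1.101$ and $8760<\zeta<8802$. Let

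$$B_\theta=[\theta,1]s^6+[1,20]s^5+(8800+\xi)s^4+8420s^3+[41\zeta+420\theta,\ 3360000+8800\xi]s^2+168000s+420\zeta.$$

Again we claim that the inner members are Hurwitz and that the family is obstructed. Since $\zeta+41\theta=8800+\xi$, we have

$$E_+=(20-t)(21-t)(\zeta-\theta t),\qquad E_-=(\xi-t)(400-t)(8400-t),$$
$$O_+=20(t-21)(t-400),\qquad O_-=(t-20)(t-8400).$$

For an inner member, $E_a$ has zeros in $(\xi,20)$, $(21,400)$ and $(8400,\infty)$, and $O_a$ has zeros in $(20,21)$ and $(400,8400)$. So the member is Hurwitz.

The vertices $(E_+,O_-)$, $(E_+,O_+)$, $(E_-,O_+)$, $(E_-,O_-)$ vanish respectively at

$$(z_1,z_2,z_3,z_4)=(20,\ 21,\ 400,\ 8400).$$

Put $\Pi=\prod(t-z_i)$ and $w_i=-E'(z_i)/\big(O'(z_i)\Pi'(z_i)\big)$, using the vertex that vanishes at $z_i$. Weights of this form occur in the sixth-order constructions of [6] and [9, Section 3.3]. Here we use them to exclude numerators. Explicitly,

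$$w_1=\frac{\zeta-20\theta}{380\cdot8380^2},\quad w_2=\frac{\zeta-21\theta}{20\cdot379^2\cdot8379},\quad w_3=\frac{400-\xi}{20\cdot380\cdot379^2},\quad w_4=\frac{8400-\xi}{8379\cdot8380^2}.$$

Therefore

$$3.2<10^7w_1<3.3,\qquad 3.6<10^7w_2,\ 10^7w_3<3.7,\qquad 0.142<10^7w_4<0.143.$$

Put $\mu_k=\sum w_iz_i^k$. These bounds give $10^7\mu_{-1}>0.33$, $10^7\mu_0<11$ and $10^7\mu_1>2600$. Also $\Pi(0)=1.4112\cdot10^9$. Consequently

$$\sigma:=\mu_{-1}-\frac{\mu_0^2}{\mu_1}>0.28\cdot10^{-7}>\frac{20\xi}{\Pi(0)},\tag{5}$$

$$v:=\mu_2-\frac{\mu_1^2}{\mu_0}=\min_x\sum w_i(z_i-x)^2\le\sum w_i(z_i-260)^2<0.995.\tag{6}$$

Let $g$ satisfy the inequalities of Definition 4, and put

$$F=E_g=g_0-g_2t+g_4t^2,\qquad T=tO_g=-g_{-1}+g_1t-g_3t^2+g_5t^3.$$

By (4) and partial fractions, $T/\Pi=\sum w_iF(z_i)/(t-z_i)$. Comparing the two sides at infinity and at zero gives

$$g_5=\mu_0g_0-\mu_1g_2+\mu_2g_4,\qquad \frac{g_{-1}}{\Pi(0)}=\mu_{-1}g_0-\mu_0g_2+\mu_1g_4.\tag{7}$$

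The top and constant coefficients of $FE_-+TO_-$ are nonnegative, so $g_5\ge g_4$ and $g_{-1}\le20\xi g_0$. Eliminating $g_2$ from (7), we obtain

$$0\le g_5-g_4\le-\frac{\mu_1}{\mu_0}\left(\sigma-\frac{20\xi}{\Pi(0)}\right)g_0-(1-v)g_4.$$

By (5) and (6), $g_0=g_4=0$. Then $g_{-1}=0$, and (7) gives $g_2=0$. Hence $F=0$ and $T=0$, as claimed.

**Theorem 4** For every $n\ge5$ there is a monic stable interval family $K$ of order $n$ with

$$\Omega_K\ne\emptyset,\qquad \Omega_K^W=\emptyset.$$

For $n=5$ its uncertain coefficients are $a_0,a_1,a_4$. For $n\ge6$ they are only $a_{n-4}$ and $a_{n-1}$.

Consequently, every stable interval family of order $n$ has a common WSPR numerator if and only if $n\le4$, whether or not the families are required to be monic. For $n\ge6$, the least number of uncertain coefficients that allows failure is exactly two.

**Proof** Shrink each uncertain interval of $A_1$ and $B_1$ slightly about its midpoint. The resulting monic families consist of inner members, so they are stable. They are obstructed by Lemma 1(i), and they have common SPR numerators by Property 4. This settles $n=5,6$.

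For $n>6$, apply Lemma 1(ii) $n-6$ times to the sixth-order family. The final assertions follow from Theorem 3. ∎

**Remark 2** On these families the procedure of [1] finds no numerator, however fine its grid, although the design problem is solvable. Thus the gap seen for a triangle in [4] occurs for interval families too, exactly from order five on.

We now combine the examples with Theorem 2.

**Theorem 5** For every $n\ge11$ there is a monic stable interval family $M$ of order $n$ whose only uncertain coefficients are

$$a_{n-9},\quad a_{n-6},\quad a_{n-5},\quad a_{n-2},$$

and for which $\Gamma_M=\{0\}$. In particular, $M$ has no common SPR numerator. For $n=10$ the same conclusion holds with the five uncertain coefficients $a_0,a_1,a_4,a_5,a_8$.

**Proof** Take $\theta=1/20$. Multiply the odd part of $A_\theta$ and the even part of $B_\theta$ by $20$. In both families the two top intervals are now $[1,20]$.

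Shrink all uncertain intervals about their midpoints in the same small proportion. By Lemma 1(i), this gives stable obstructed families $K_5$ and $K_6$ whose four top intervals coincide. Lemma 1(ii) extends $K_6$ to stable obstructed families $K_r$ of all orders $r\ge6$, without changing the top intervals. For $r\geq6$, the uncertain coefficients of $K_r$ have indices $r-4$, $r-1$ and $r$.

For each $r\ge5$, the families $K_r$ and $K_6$ match. By Theorem 2, for small $\varepsilon$ the family $M=K_r*_\varepsilon K_6$ is stable and $\Gamma_M=\{0\}$. Its order is $n=r+5$.

The uncertain coefficients of $M$ are those of $K_r$, together with the one of index $r+3$, which comes from the coefficient of $s^2$ in $K_6$. The leading coefficient of $M$ comes from the constant term of $K_6$ and is fixed. Dividing by it makes $M$ monic. ∎

**Remark 3** The same proof applies to $K_5*_\varepsilon K_5$, which has order nine and uncertain coefficients of indices $0,1,4,5,8,9$. This recovers, without machine computation, the order and pattern of the counterexample in [8, Theorem 2.4]. The first failing orders for WSPR design and for SPR design are thus linked by $9=2\cdot5-1$.

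Two questions remain open. We have not decided whether two uncertain coefficients can make $\Omega_K^W$ empty at order five. Also, by Theorems 3 and 5 and [1, Theorem 4], the least number of uncertain coefficients in a stable interval family with no common SPR numerator is two, three or four. We do not know which.
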